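# The Price of Resting Clients: Up to Logarithms, One Pass Is Worth $C^{1/3}$ Gradient Steps in High-Dimensional Smooth Non-Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated methods compensate for inactive clients with stored or virtual updates. We determine how far any such compensation can go when a client that has just participated must rest. We consider $C$ clients with $L$-smooth non-convex objectives, initial gap $\Delta$, exact gradients and unrestricted dimension.

Every method that makes $E$ passes over the clients has worst-case squared gradient norm $\widetilde\Omega(L\Delta/(EC^{1/3}))$. This holds for secret and adaptive visiting orders, unlimited memory and communication, and any dimension-independent number of local gradient steps. Random reshuffling attains the bound for $E\ge2$. Its optimal complexity is therefore $\widetilde\Theta(C+C^{2/3}L\Delta/\epsilon^2)$ visits, so no reshuffled method matches the $\sqrt C$ factor of independent sampling.

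If the server chooses up to $P$ clients per round, and visits to the same client must be at least $b\le C/P$ rounds apart, the optimal number of rounds is
$$\widetilde\Theta\Big(\frac CP+\Big(1+\frac{\sqrt C}{P}+\frac b{C^{1/3}}\Big)\frac{L\Delta}{\epsilon^2}\Big).$$
Under mean-squared smoothness, the same results hold with $C^{1/4}$ and $C^{3/4}$ in place of $C^{1/3}$ and $C^{2/3}$.

## 1 Introduction

In federated learning (FL), only a few clients are active in each round. Sun, Shen and Tao (2024) observed that the dual variables of long-inactive clients fall out of step with the model, and named this *dual drift*. Their method, A-FedPD, updates the absent clients virtually from the average of the active ones, with the aim of recovering the rate of full participation. This raises a question about all methods: how much of the cost of inactivity can the server remove?

Under independent sampling, inactivity is memoryless. A client that has just shaped the model is as likely to be sampled as any other. Many schedules lack this property. Private FL systems impose a minimum separation between participations, and random reshuffling withholds each client until the next epoch. The clients that have just moved the model are then exactly those that cannot be consulted.

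It is not evident that this matters. The objective is fixed before the schedule is drawn, and the server may keep the schedule secret and post-process its iterates. We show that a fixed smooth objective can nevertheless force any method to record in its iterate which clients it has just used. The objective then gives the next descent direction to those clients alone.

Our contributions concern first-order methods for smooth non-convex objectives in unrestricted dimension.

- We prove that one pass over the clients is worth at most $\widetilde{\mathcal O}(C^{1/3})$ gradient steps, or $\widetilde{\mathcal O}(C^{1/4})$ under mean-squared smoothness. The bound allows local training and arbitrary virtual updates.
- We determine the complexity of random reshuffling up to logarithms. It is polynomially worse than that of independent sampling.
- We determine the round complexity, up to logarithms, for every cohort size $P$ and rest period $b\le C/P$ when the server chooses the cohorts. A nested method with at most two gradients per visit attains it.

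## 2 Related Work

*Inactive clients.* FedDyn (Acar et al., 2021) and A-FedPD correct local problems with dual variables, and MIFA (Gu et al., 2021) stores old updates. Cho et al. (2023), Z. Sun et al. (2025) and Xiang et al. (2026) analyze particular methods under cyclic, minimum-separation and non-stationary participation. Minimum separation also underlies the privacy analysis of Choquette-Choo et al. (2023).

*Unrestricted sampling.* SPIDER (Fang et al., 2018) and PAGE (Li et al., 2021) use $\mathcal O(C+\sqrt C L\Delta/\epsilon^2)$ gradients. Peng, Tang and Jia (2026) proved this optimal under individual smoothness, by spreading each hidden direction weakly over all components. Our upper bound uses the recursive estimator of Nguyen et al. (2017) and the nesting idea of Zhou, Xu and Gu (2018).

*Sampling without replacement.* Reshuffling can accelerate SGD (Mishchenko et al., 2020). For variance reduction on non-convex problems, Malinovsky et al. (2023) and Medyakov et al. (2025) obtain $\mathcal O(CL\Delta/\epsilon^2)$. The reshuffling lower bounds of Safran and Shamir (2020) and Cha et al. (2023) concern SGD updates. We know of no earlier bound that separates reshuffling from independent sampling for all first-order methods.

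*Lower-bound techniques.* We borrow gated chains, random rotations and clipping from Woodworth and Srebro (2016) and Carmon et al. (2020). The idea that an output betrays the samples behind it comes from fingerprinting (Steinke and Ullman, 2015). Koren et al. (2022) exploit the dependence of SGD iterates on used samples. Our new ingredient is a smooth tensor circuit that extracts this information from every method without creating easy stationary points.

## 3 Methodology

| Symbol | Meaning |
|---|---|
| $C$ / $P$ | number of clients / maximum cohort size |
| $T$ / $K$ | number of rounds / local queries per visit |
| $E$ / $b$ | number of passes / rest period |
| $L$ / $\Delta$ | smoothness constant / initial gap |

### 3.1 Preliminaries

**Setups.** Let $C\ge2$, $1\le P\le C$ and
$$f(\theta)=\frac1C\sum_{i=1}^Cf_i(\theta),\qquad f(0)-\inf f\le\Delta .$$
The goal is an output $\hat\theta$ with $\mathbb E\|\nabla f(\hat\theta)\|^2\le\epsilon^2$.

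In each round the server selects at most $P$ clients, possibly none. Each selected client $i$ makes at most $K$ queries $\theta\mapsto(f_i(\theta),\nabla f_i(\theta))$. Selections and queries may depend arbitrarily on shared randomness and on all replies from earlier rounds. A query may also depend on the same client's earlier replies in the current round. The output is any function of the randomness and the replies.

The budgets $T$ and $K$ are finite and independent of the dimension. This model includes A-FedPD with exact local gradients.

**Schedules.** A *pass* is an interval of rounds in which no client is active twice. We study three restrictions.

- *$E$ passes:* the rounds can always be split into at most $E$ passes.
- *Rest period $b$:* any two visits to the same client are at least $b$ rounds apart. The case $b=1$ is unrestricted.
- *Random reshuffling:* $P$ divides $C$, and each epoch visits all clients, $P$ per round, in a fresh uniformly random order.

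### 3.2 Virtual Updates under Rest

A virtual update credits the change observed on a cohort to the whole population. For an estimate $g$ of the global gradient and a batch $I$, it takes the form
$$g\leftarrow g+\frac1{|I|}\sum_{i\in I}\big(\nabla f_i(\theta^{\rm new})-\nabla f_i(\theta^{\rm old})\big).\tag{1}$$
To control the variance over $S$ steps, we use batches of size $S$. This puts about $S^2$ clients to rest. Excluding them causes a relative bias of order $S^2/C$ per step and $S^3/C$ in total, which suggests $S\approx C^{1/3}$.

### 3.3 Nested Alignment Method

**Algorithm 1.** The parameters are integers $S,Q$ with $QS^2\le C$. Start from $\theta=0$ and repeat the following cycle.

1. *Anchor.* Visit all clients and set $\bar g=\nabla f(\theta)$.
2. Repeat $Q$ times:
   - *Burst.* Set $g=\bar g$ and draw $S$ uniformly random disjoint batches of size $S$. For each batch in turn, take the step $\theta\leftarrow\theta-g/(10L)$ and apply (1) to $g$.
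   - *Realign.* Draw a fresh uniform batch of size $QS^2$. Apply (1) to $\bar g$, using the two endpoints of the burst.

Stop after $R$ steps. Output a uniformly random point among those from which a step was taken.

The server idles for $b$ rounds after each anchor, burst and realignment, so the rest period is respected.

## 4 Theoretical Analysis

We use either of the following assumptions, each with its own exponent $\gamma$. The first implies the second.

**Assumption 1 (Smoothness, $\gamma=1/3$).** Every $\nabla f_i$ is $L$-Lipschitz.

**Assumption 2 (Mean-squared smoothness, $\gamma=1/4$).** For all $\theta,\theta'$,
$$\frac1C\sum_i\|\nabla f_i(\theta)-\nabla f_i(\theta')\|^2\le L^2\|\theta-\theta'\|^2.$$

Tildes hide absolute constants and fixed powers of $\log 2C$. They hide no dependence on $K$, $T$ or $\epsilon$.

### 4.1 Pass Complexity

**Theorem 1.** *Fix either assumption and any $C,E,K,L,\Delta$. In a sufficiently large finite dimension, there is a distribution over instances on which every $E$-pass method satisfies*
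$$\|\nabla f(\hat\theta)\|^2\ge\widetilde\Omega\Big(\frac{L\Delta}{E\,C^{\gamma}}\Big)$$
*with probability at least $1/2$.*

**Remark 1.1.** The instance is drawn before the method runs and is independent of the method's randomness. No adversary observes the schedule.

**Remark 1.2.** The instance is a chain of stages, and the clients form $M$ groups. In each stage, a method must collect a *signature* from a client in half of the groups and combine these into one tensor. Only clients whose signatures occur in the tensor see the exit direction, so some client must return. Collection costs smoothness $\sqrt M$, and the exit costs $C/M$. These balance at $C^{1/3}$.

### 4.2 Round Complexity

**Theorem 2.** *Fix either assumption, and let $\epsilon^2\le L\Delta/2$ and $K\ge2$. Over all finite dimensions, the minimax number of rounds is as follows.*

*(a) With rest period $1\le b\le C/P$:*
$$\widetilde\Theta\Big(\frac CP+\Big(1+\frac{\sqrt C}P+\frac b{C^\gamma}\Big)\frac{L\Delta}{\epsilon^2}\Big).$$

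*(b) Under random reshuffling:*
$$\widetilde\Theta\Big(\frac CP+\Big(1+\frac{C^{1-\gamma}}P\Big)\frac{L\Delta}{\epsilon^2}\Big).$$

*The upper bounds hold with $K=2$ and without logarithmic factors.*

**Remark 2.1.** Under Assumption 1, a rest period of order at most $C^{1/3}+C^{5/6}/P$ does not change the rate. Beyond that threshold, the coefficient of $L\Delta/\epsilon^2$ grows linearly in $b$, whatever virtual updates or local training are used.

**Remark 2.2.** For $P=1$, the coefficients of $L\Delta/\epsilon^2$ compare as follows.

| Sampling | Assumption 1 | Assumption 2 |
|---|---|---|
| Unrestricted (Fang et al.; Peng et al.) | $\Theta(C^{1/2})$ | $\Theta(C^{1/2})$ |
| Reshuffling (Malinovsky et al.; Medyakov et al.) | $\mathcal O(C)$ | – |
| Reshuffling (Theorem 2) | $\widetilde\Theta(C^{2/3})$ | $\widetilde\Theta(C^{3/4})$ |

By Theorem 1, no rule for ordering the passes improves on the last row by more than logarithms.

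## 5 Conclusion

For smooth non-convex problems in high dimension, forced inactivity has a cost that no first-order method can remove. A rest period $b$ costs $b/C^{1/3}$ rounds per gradient step, up to logarithms, and nested virtual updates attain this. The same mechanism separates reshuffling from independent sampling.

# Appendix

**Limitations.** The hard instances have dimension at least exponential in $C$. The model allows finitely many local gradient steps, but not exact proximal oracles. The upper bounds use exact gradients, and Theorem 2(a) lets the server choose cohorts and idle. We report no experiments.

## A Proofs of the Upper Bounds

### A.1 Important Lemmas

**Lemma 1.** *If $S\le C^\gamma$, Algorithm 1 satisfies $\mathbb E\|\nabla f(\hat\theta)\|^2\le20L\Delta/R$.*

*Proof.* Let $\theta_k$ be the iterates, $g_k$ the estimate used at $\theta_k$, and $\ell_k=\|\theta_{k+1}-\theta_k\|$. Put $d_i=\nabla f_i(\theta_{k+1})-\nabla f_i(\theta_k)$, and let $\bar d$ be the mean of the $d_i$.

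Condition on the batches used so far. The set $U$ of clients already used in this burst has size at most $S(S-1)\le C/2$, and the next batch is uniform outside $U$. Hence the increment in (1) has variance at most $2L^2\ell_k^2/S$ and bias
$$-\frac1{C-|U|}\sum_{i\in U}(d_i-\bar d).$$
Under Assumption 1, the bias has norm at most $4S^2L\ell_k/C$. Under Assumption 2, Cauchy–Schwarz bounds it by $2SL\ell_k/\sqrt C$. In both cases it is at most $4L\ell_k/S$.

The error accumulated within a burst therefore has second moment at most $(36L^2/S)\sum_{\rm burst}\mathbb E\ell_k^2$.

The error of $\bar g$ is a martingale that starts from zero at each anchor. Each realignment adds variance at most $\frac{L^2}{QS}\sum_{\rm burst}\mathbb E\ell_k^2$, and a cycle has at most $QS$ steps. Adding the two errors gives
$$\sum_{k<R}\mathbb E\|g_k-\nabla f(\theta_k)\|^2\le74L^2\sum_{k<R}\mathbb E\ell_k^2 .$$
Since $f$ is $L$-smooth,
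$$f(\theta_{k+1})\le f(\theta_k)-\frac{\|\nabla f(\theta_k)\|^2}{20L}-\frac{9L}2\ell_k^2+\frac{\|g_k-\nabla f(\theta_k)\|^2}{20L}.$$
Sum over $k$ and use $74/20<9/2$. ∎

### A.2 Proofs

Take $R=\lceil20L\Delta/\epsilon^2\rceil$.

For Theorem 2(a), let $S=\lfloor C^\gamma\rfloor$ and $Q=\lfloor\sqrt C/S\rfloor$, so that $\sqrt C/2\le QS\le\sqrt C$. The anchors, the steps and the realignments, including idle time, take
$$\mathcal O\Big(\Big(1+\frac R{\sqrt C}\Big)\frac CP+R\Big\lceil\frac SP\Big\rceil+\Big(1+\frac RS\Big)\Big(b+\frac{S\sqrt C}P\Big)\Big)$$
rounds. Since $b\le C/P$ and $S\le\sqrt C$, this is the claimed bound.

For Theorem 2(b), let $Q=1$, omit the unused realignment, and take
$$S=\max\big\{1,\lfloor\min(C^\gamma,C/P)/2\rfloor\big\}.$$
Use odd epochs for anchors and even epochs for bursts. Batch $k$ consists of the first $S$ clients in the $k$-th block of $\lceil S/P\rceil$ rounds, and the other clients are ignored. The burst fits because $S\lceil S/P\rceil\le C/P$.

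The batches occupy fixed positions of a uniform permutation, so Lemma 1 applies. The cost is $\mathcal O((1+R/S)C/P)$ rounds. ∎

## B Proofs of the Lower Bounds

### B.1 Preliminaries

Fix $M=2^h$ with $2\le M\le C$, and form $M$ groups of $N=\lfloor C/M\rfloor$ clients. Leftover clients receive the zero function. This scales $f$ by a factor in $[1/2,1]$, so we assume $C=MN$. Put
$$H=2h,\qquad k=\lceil\log_2N\rceil,\qquad\delta=\frac1{30(H+1)}.$$
The instance has $J$ stages with separate variables and independent hidden vectors. We describe one stage. The positive constants $\alpha,\kappa,\lambda$ are fixed below, and the dimension parameter $d$ is chosen last.

**Hidden vectors.** For each group $m$, draw two independent uniform orthonormal frames $(u_m,(\xi_j)_{j\in m})$ and $(u'_m,(\xi'_j)_{j\in m})$ in $\mathbb R^d$. Client $j$ of group $m$ has a *ticket* and a *signature*,
$$p_j=(u_m+\xi_j)/\sqrt2,\qquad s_j=(u_m'+\xi'_j)/\sqrt2 .$$
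Their group means $\bar p_m,\bar s_m$ both have norm $1/\beta$, where $\beta\in[1,\sqrt2]$ depends only on $N$. Also draw a uniform unit vector $v\in\mathbb R^d$.

**Registers.** A register $e$ has a vector variable $z_e$, a weight $\omega_e$, and a finite set $A_e$ of unit vectors called *atoms*. Atoms have nonnegative pairwise inner products. There are four kinds of register.

1. *Leaves* $(m,0)$ have weight $1/M$ and atoms $\{s_j:j\in m\}$. Each has a companion variable $y_m\in\mathbb R^d$ of the same weight. Write $X_m=(y_m,z_{(m,0)})$.

2. *Powers* $(m,l)$, for $1\le l\le k$, have weight $1/M$ and space $(\mathbb R^d)^{\otimes2^l}$. The atoms are all tensor products of $2^l$ signatures of group $m$, with repetition allowed. The only *input pair* is $((m,l-1),(m,l-1))$.

3. *Counters* $(W,q)$ are indexed by dyadic blocks $W$ of at least two groups and by $1\le q\le H$. They have weight $|W|/M$ and space $\bigotimes_{m\in W}\mathcal E_m$. Here $\mathcal E_m=(\mathbb R^d)^{\otimes2^k}\oplus\mathbb R\bot$, and $\bot$ is a public unit vector.
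   - The atoms are the products in which each factor is $\bot$ or an atom of $(m,k)$, and at least $q|W|/H$ factors differ from $\bot$.
   - The input pairs are $((W_1,q_1),(W_2,q_2))$, where $W_1,W_2$ are the halves of $W$, $0\le q_i\le H$ and $q_1+q_2=2q$.
   - In an input pair, $(W,0)$ denotes the constant $\bot^{\otimes|W|}$. For $q\ge1$, $(\{m\},q)$ denotes $(m,k)$.
   - The *root* is $([M],h)$. Each of its atoms carries signatures from at least $M/2$ groups.

4. The *exit* has weight $1$, space $\mathbb R^d$ and the single atom $v$.

For every input pair of $e$, the tensor product of atoms of the two inputs is an atom of $e$.

We give the whole space the Euclidean norm $\|x\|^2=\sum_e\omega_e\|z_e\|^2+\frac1M\sum_m\|y_m\|^2$, summed over stages. The gradient components are thus $\nabla_e=\omega_e^{-1}\partial/\partial z_e$, and $\|\nabla F\|^2$ is the weighted sum of their squared norms.

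**Gates.** Let $\mathcal K_e$ be the cone generated by $A_e$. Define
$$B_e=\{z:\langle a,z\rangle\le\lambda\ \ \forall a\in A_e\},\qquad D_e(z)=\operatorname{dist}(z,B_e),$$
$$G_e(z)=\chi\Big(\frac{\|z\|^2-2D_e(z)+1}{\delta^2}\Big).$$
Here $\chi:\mathbb R\to[0,1]$ is smooth, equals $1$ on $(-\infty,1/2]$ and equals $0$ on $[1,\infty)$. A register is *on* if $G_e(z_e)=1$. Constant inputs have gate $1$.

Define $\widetilde D_m$ on pairs $X_m$ in the same way, from the *joint atoms* $(p_j,s_j)/\sqrt2$, $j\in m$.

**Reading signatures.** For $j\in m$, let $\Pi_j$ act on the factor $\mathcal E_m$ of the root space. It is zero on $\bot$, and on the other summand it equals
$$\sum_{l=1}^{2^k}(u'_mu_m'^\top)^{\otimes(l-1)}\otimes\xi'_j\xi_j'^\top\otimes I^{\otimes(2^k-l)} .$$
Within a group these are mutually orthogonal projectors. Therefore
$$\sum_j\|\Pi_jz\|^2\le M\|z\|^2.\tag2$$
Put $\phi_j(z)=(\|\Pi_jz\|-\lambda)_+^2$ and $\bar\phi=\frac1M\sum_j\phi_j$. Then $\bar\phi(z)\le\|z\|^2$ and $\|\nabla\bar\phi(z)\|\le2\|z\|$.

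**Client objectives.** Let $c$ be a smooth radial map that is the identity for $\|z\|\le5$, is $1$-Lipschitz, has norm at most $6$, and has second derivative $\mathcal O(1)$. Define $\psi$ by $\psi(0)=0$ and $\psi'(t)=\min(2t,1)$. For powers and counters, let
$$\pi_e=\sum_{(e',e'')\text{ input pair of }e}G_{e'}(z_{e'})\,G_{e''}(z_{e''})\;z_{e'}\otimes z_{e''},$$
and let $\pi_{\rm exit}=0$. Let $\Gamma$ be the exit gate of the preceding stage, with $\Gamma=1$ in the first stage.

The objective $F_j$ of client $j\in m$ is the sum over stages of the following four terms:
$$\sum_{e\text{ not a leaf}}\omega_e\Big[\tfrac12\|z_e\|^2-\psi\big(D_e(c(z_e))\big)-\kappa\langle\pi_e,c(z_e)\rangle\Big],\tag{3a}$$
$$\frac\alpha{2M}\sum_{m'}\|X_{m'}\|^2-\frac\alpha{4(M-1)}\sum_{m'\ne m}\widetilde D_{m'}(c(X_{m'}))^2,\tag{3b}$$
$$-2\alpha\beta\sqrt M\,\Gamma\,\big\langle p_j,c(y_m/\sqrt M)\big\rangle,\tag{3c}$$
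$$-8\kappa N\,G_{\rm root}(z_{\rm root})\,\phi_j(z_{\rm root})\,\langle v,c(z_{\rm exit})\rangle .\tag{3d}$$
Term (3c) gives a client its ticket. Term (3b) lets only the other groups turn that ticket into a signature. Term (3a) assembles signatures, and (3d) shows $v$ to the clients that signed.

Let $F=\frac1C\sum_jF_j$. In $F$, term (3d) has the same effect as setting $\pi_{\rm exit}=8G_{\rm root}\bar\phi\,v$ in (3a).

### B.2 Important Lemmas

**Lemma 2 (Gates).** *Suppose $\lambda\sqrt{|A_e|}\le\delta^2/20$.*

1. *Where $D_e>0$, its gradient is a unit vector of $\mathcal K_e$.*
2. *For $w\in\mathcal K_e$, we have $D_e(z)\ge\|w\|-\|z-w\|-\lambda\sqrt{|A_e|}$.*
3. *On the support of $G_e$, we have $D_e\ge1-\delta$, and $z$ is within $\delta$ of a unit vector of $\mathcal K_e$.*
4. *If $z$ is within $\delta^2/20$ of a unit vector of $\mathcal K_e$, then $G_e(z)=1$.*
5. *Both $G_e$ and $\nabla G_e$ are $\widetilde{\mathcal O}(1)$-Lipschitz.*

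*Proof.* The gradient of $D_e^2/2$ is $z-\operatorname{proj}_{B_e}z$. It is $1$-Lipschitz and lies in the cone of the active constraints. This gives part 1.

For $w\ne0$, write $w/\|w\|=\sum_a\mu_aa$ with $\mu_a\ge0$. Nonnegative inner products give $\sum\mu_a^2\le1$, so $\sum\mu_a\le\sqrt{|A_e|}$. Every $y\in B_e$ thus satisfies $\|w-y\|\ge\|w\|-\lambda\sqrt{|A_e|}$, which gives part 2.

Let $\zeta=\|z\|^2-2D_e(z)+1$. Since $0\in B_e$, we have $D_e(z)\le\|z\|$, and $\langle\nabla D_e(z),z\rangle\ge D_e(z)$ where $D_e>0$. Hence $\zeta\ge(1-D_e(z))^2$ and $\zeta\ge\|z-\nabla D_e(z)\|^2$. This gives part 3.

With $r=\delta^2/20$, part 2 gives $\zeta\le(1+r)^2-2(1-2r)+1\le7r<\delta^2/2$, which is part 4.

Part 5 holds because $\|z\|\le2$ and $D_e\ge1/2$ near the support, and $\nabla D_e$ is $\mathcal O(1)$-Lipschitz there. ∎

**Choice of constants.** We make three choices in order.

1. Choose $\alpha\le1$ with $10\alpha\operatorname{Lip}(G_{\rm exit})\le\delta^2/100$.
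2. Choose $\kappa\le\alpha\delta^2/100$ so that the terms carrying the factor $\kappa$ contribute at most $\alpha\delta^2/100$ in total to each $\nabla_eF$, at every point.
3. Choose $\lambda$ so that $\lambda\sqrt{|A_e|}\le\kappa/10$ for all $e$, and so that (5) below holds.

Each register occurs in $\mathcal O(H^2)$ input pairs, and interacting registers have weights within a factor of two. We may therefore take $\alpha,\kappa=\widetilde\Omega(1)$. None of the three constants depends on $d$.

**Lemma 3 (Regularity).** *We have $F(0)-\inf F\le\widetilde{\mathcal O}(J)$. Assumption 1 holds with constant $\widetilde{\mathcal O}(\sqrt M+N)$, and Assumption 2 holds with constant $\widetilde{\mathcal O}(\sqrt M+\sqrt N)$.*

*Proof.* We have $F(0)=0$. Every bracket in (3a) is at least $-\mathcal O(1)$, and so is the mean of (3d). The weights in a stage sum to $\widetilde{\mathcal O}(1)$. The mean of (3b) plus (3c) is at least
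$$\frac\alpha M\sum_m\big(\|X_m\|^2/4-2\|X_m\|\big)\ge-4.$$
This proves the gap bound.

The function $\psi\circ D_e$ is a Moreau envelope of $D_e$ and has a $2$-Lipschitz gradient. Lemma 2, the bound on the number of input pairs and the comparability of weights make (3a) and (3b) $\widetilde{\mathcal O}(1)$-smooth. Since $y_m/\sqrt M$ is an isometric coordinate, (3c) is $\widetilde{\mathcal O}(\sqrt M)$-smooth.

For (3d), write $z=z_{\rm root}$. The gradient $\nabla\phi_j$ is a $2$-Lipschitz function of $\Pi_jz$ that vanishes at zero. Along a segment with velocity $\dot x$, the gradient of (3d) therefore changes, almost everywhere, at rate at most
$$\widetilde{\mathcal O}(N)\,\big(\|\Pi_j\dot z\|+\|\Pi_jz\|\,\|\dot x\|\big)\,\mathbf 1\{\|z\|\le2\}.$$
This is $\widetilde{\mathcal O}(N)\|\dot x\|$ for each $j$. By (2), its root mean square over $j$ is $\widetilde{\mathcal O}(\sqrt N)\|\dot x\|$. Integrate along the segment.

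Each variable occurs in at most two stages, so summing over stages changes only constants. ∎

**Lemma 4 (No early stationary points).** *If $\|\nabla F(x)\|\le\kappa/20$, then the exit of every stage is on.*

*Proof.* **Step 1: bounded leaves.** In any stage, the formula for $\nabla_{X_m}F$ gives
$$\|X_m\|\le\tfrac12\|X_m\|+2+\delta^2/100+\|\nabla_{X_m}F\|/\alpha .\tag4$$
Thus $\frac1M\sum_m\|X_m\|\le5$, and the coefficient of $\Gamma$ in $F$ has magnitude at most $10\alpha$. Term (3c) therefore contributes at most $\delta^2/100$ to the gradient of the preceding exit.

We now argue by induction over stages, so assume $\Gamma=1$ in the current stage.

**Step 2: a leaf with $\|\nabla_{X_m}F\|\le\kappa/10$ is on.** By (4), $\|X_m\|\le5$, so the clips are inactive. Let
$$\Phi(X)=X-\tfrac14\nabla\big(\widetilde D_m^2\big)(X).$$
Then $\|\Phi(X)-\Phi(X')\|\ge\frac12\|X-X'\|$, and
$$\|\Phi(X_m)-(2\beta\bar p_m,0)\|\le\delta^2/100+\delta^2/1000 .$$

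Let $X^*=\beta(3\bar p_m,\bar s_m)$. Its projection onto the cone of joint atoms is $2\beta(\bar p_m,\bar s_m)$, because the remainder $\beta(\bar p_m,-\bar s_m)$ is orthogonal to every joint atom. As $\lambda\downarrow0$, the polyhedron defining $\widetilde D_m$ decreases to the polar cone, so $\nabla(\widetilde D_m^2/2)(X^*)$ tends to this projection. For small $\lambda$, depending only on $N$ and $\delta$, we get
$$\|\Phi(X^*)-(2\beta\bar p_m,0)\|\le\delta^2/1000.\tag5$$
Hence $\|X_m-X^*\|\le\delta^2/20$. Since $\beta\bar s_m$ is a unit vector of $\mathcal K_{(m,0)}$, the leaf is on by Lemma 2(4).

**Step 3: propagation.** Let $e$ be a non-leaf with $\|\nabla_eF\|\le\kappa/10$. Suppose $\pi_e$ is within $1/10$ of some $w\in\mathcal K_e$ with $\|w\|\ge1$. We claim that $e$ is on.

The gradient formula gives $\|z_e\|\le2$, so the clip is inactive. Let $t=D_e(z_e)$. Let $n=\nabla D_e(z_e)$ if $t>0$, and $n=0$ otherwise.

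If $t\ge1/2$, then $\|z_e-n\|\le\delta^2/50+\kappa/10\le\delta^2/20$, so $e$ is on.

If $t<1/2$, then $G_e$ vanishes near $z_e$, and no later term acts on $e$. Thus $\|z_e-2tn-\kappa w\|\le\kappa/5$. Lemma 2(2) and $\langle n,w\rangle\ge0$ give
$$t\ge\max(2t,\kappa)-0.3\kappa\ge t+0.2\kappa,$$
which is impossible.

The hypothesis on $\pi_e$ holds whenever both members of some input pair are on. Indeed, by Lemma 2(3), each of the at most $H+1$ summands of $\pi_e$ is within $3\delta$ of a vector of $\mathcal K_e$. One of these vectors has norm $1$, and their inner products are nonnegative.

**Step 4: the root is on.** Call a group *bad* if $X_m$ or one of its powers has a gradient component larger than $\kappa/10$. Call a block *bad* if one of its counters does. Counting groups as singleton blocks, the gradient bound gives
$$\sum_{W\text{ bad}}|W|/M\le1/4 .$$

Let $q(W)\in\{0,\dots,H\}$ be the largest $q$ such that $(W,0),\dots,(W,q)$ are all on. By Steps 2 and 3, $q(\{m\})=H$ for each group that is not bad. For each larger block that is not bad, Step 3 gives
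$$q(W)\ge\tfrac12\big(q(W_1)+q(W_2)\big)-\tfrac12 .$$

Consider the deficit $\frac{|W|}M(1-q(W)/H)$. At a bad block it is at most $|W|/M$. At any other non-singleton block it exceeds the sum of the deficits of the halves by at most $|W|/(2HM)$. Therefore
$$1-\frac{q([M])}H\le\frac14+\frac h{2H}=\frac12 ,$$
and the root is on.

**Step 5: the exit is on.** Let $V_m=\operatorname{span}\{s_j:j\in m\}$. The projection of $u'_m$ onto $V_m$ has squared norm $N/(N+1)$. So the projection of $u_m'^{\otimes2^k}$ onto $V_m^{\otimes2^k}$ has squared norm at most $(N/(N+1))^N\le1/2$.

On vectors of $V_m^{\otimes2^k}$, the operator $\sum_{j\in m}\Pi_j$ agrees with $I-(u'_mu_m'^\top)^{\otimes2^k}$. Its quadratic form on that subspace is thus at least half the squared norm. The same holds after tensoring with the other groups' spaces.

The span of the root atoms splits orthogonally according to which factors equal $\bot$. Every $\Pi_j$ preserves this pattern, and each pattern has at least $M/2$ signed groups. Every unit vector $n\in\mathcal K_{\rm root}$ therefore satisfies $\frac1M\sum_j\|\Pi_jn\|^2\ge1/4$.

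By (2) and Lemma 2(3),
$$\sqrt{\bar\phi(z_{\rm root})}\ge\tfrac12-\delta-\lambda\sqrt N\ge0.4 .$$
Thus the effective $\pi_{\rm exit}$ is $v$ times a scalar that is at least $1$. The exit has weight $1$, so Step 3 applies to it. ∎

**Lemma 5 (Each stage needs a returning client).** *Let $J=E$. For large $d$, depending on $C,M,E,K$, the last exit is off at the output of any $E$-pass method with probability at least $1/2$.*

*Proof.* **A simulated run.** Maintain a current stage, initially the first, and the set $I$ of clients that were active in earlier rounds of that stage. The *revealed data* are all hidden vectors of earlier stages and the current pairs $(p_i,s_i)$ for $i\in I$.

When a cohort is selected that meets $I$, reveal the current stage, move to the next stage, and reset $I=\varnothing$. Stop if there is no next stage.

Each active client $j$ then privately receives its current ticket $p_j$. Its queries are answered with a function $\widehat F_j$, obtained from $F_j$ as follows.

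- In the current stage, keep only the atoms and joint atoms built from clients in $I$ and from $\bot$. Delete the atom $v$ and term (3d).
- In later stages, delete all atoms and joint atoms, and terms (3c) and (3d).

With no atoms, the distance function is zero. At the end of the round, add the cohort to $I$.

The function $\widehat F_j$ depends only on the revealed data and $p_j$. Each query of $j$ is therefore determined by its *view*, which consists of these vectors and the method's randomness. The choice of what to reveal depends only on that randomness and on data already revealed. Given the view, the law of each frame is thus invariant under rotations that fix its known vectors.

We show that $F_j=\widehat F_j$ near any given simulated query with probability $1-o(1)$ as $d\to\infty$, uniformly over methods.

**Deleted atoms are inactive.** Suppose group $m$ has $n$ members in $I$, and let $i\in m\setminus I$. Distinct signatures of a group have inner product $1/2$, so
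$$s_i=\frac1{n+1}\sum_{l\in I\cap m}s_l+r_i .\tag6$$
Here $\|r_i\|\le1$. Given the view, $r_i$ has a uniform direction in a subspace of dimension at least $d-N$.

The same decomposition holds for tickets in every group other than that of $j$. These are the only groups whose joint atoms occur in $F_j$. In later stages, (6) holds with $n=0$. We treat $v$ as a pure residual.

Substitute (6) into a deleted atom $a$. This writes $a=\bar a+\sum Z$, with the following properties.

- The vector $\bar a$ is a nonnegative combination of retained atoms, with total coefficient at most $1-1/N$.
- The number of terms $Z$ is bounded independently of $d$.
- Each $Z$ is a product of vectors of norm at most $1$, at least one of which is a residual. For a joint atom, the terms $Z$ are its two residuals.

Let $Z'$ be a conditionally independent copy of $Z$. The residual factor gives $\mathbb E\langle Z,Z'\rangle^2\le1/(d-N)$. For any $w$ determined by the view, it follows that
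$$\mathbb E\langle Z,w\rangle^2\le\|w\|^2\,\|\mathbb EZZ^\top\|_F=\|w\|^2\big(\mathbb E\langle Z,Z'\rangle^2\big)^{1/2}\le\frac{\|w\|^2}{\sqrt{d-N}} .$$

Take $w$ to be the projection of the clipped query block onto the polyhedron of retained atoms. Then $\|w\|\le6$ and $\langle\bar a,w\rangle\le\lambda(1-1/N)$. With probability $1-o(1)$, every deleted atom therefore satisfies $\langle a,w\rangle<\lambda$.

By continuity of projections, the true and simulated distance functions then agree near the clipped query block. The gates also agree, since they are supported where the clip is the identity. In particular, the exit gates of the current and later stages vanish near the query. So does (3c) in all later stages.

**Term (3d) vanishes.** An active client $j$ never belongs to the updated set $I$. Its vector $\xi'_j$ is orthogonal to all revealed signatures of its group, and it is uniform in their orthogonal complement. Hence
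$$\mathbb E\|\Pi_jz\|^2\le\frac{2^k\|z\|^2}{d-N}.$$
For $\|z_{\rm root}\|\le2$, the function $\phi_j$ thus vanishes near the query with probability $1-o(1)$. For larger $z_{\rm root}$, the root gate vanishes. The same argument covers later stages.

**Conclusion.** At most $ECK$ queries are made, and the number of atoms does not depend on $d$. By a union bound, the real and simulated runs agree until the simulation stops, with probability $1-o(1)$.

A stage change requires a client to be active twice since the current stage began. It therefore occurs in a later pass than the beginning of that stage. An $E$-pass run has at most $E-1$ stage changes, so the simulation does not stop early and the last vector $v$ stays unrevealed. Applying the argument for deleted atoms to the output shows that the last exit is off with probability $1-o(1)$. ∎

### B.3 Proofs

**Proof of Theorem 1.** Take $J=E$, and let $M$ be a power of two of order $C^{2\gamma}$. By Lemma 3, the relevant smoothness constant is at most $L_0=\widetilde{\mathcal O}(C^\gamma)$ and the gap is at most $\Delta_0=\widetilde{\mathcal O}(E)$. Set
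$$f_j(\theta)=\frac{\Delta}{\Delta_0}\,F_j\Big(\sqrt{\frac{L\Delta_0}{L_0\Delta}}\;\theta\Big).$$
This instance has smoothness constant $L$ and gap at most $\Delta$. By Lemmas 4 and 5, with probability at least $1/2$,
$$\|\nabla f(\hat\theta)\|^2\ge\frac{\kappa^2}{400}\cdot\frac{L\Delta}{L_0\Delta_0}=\widetilde\Omega\Big(\frac{L\Delta}{EC^\gamma}\Big).\qquad∎$$

**Proof of the lower bounds in Theorem 2.** Write $X=L\Delta/\epsilon^2$, and suppose a method succeeds in $T$ rounds. We first prove two bounds that hold for every schedule.

*The term $C/P$.* In one dimension, give every client the function $L\theta^2/2$. Add $\pm C\sqrt{2L\Delta}\,\theta$, with a random sign, to one uniformly random client. If $TP\le C/2$, that client is missed with probability at least $1/2$, and so $\mathbb E|f'(\hat\theta)|^2\ge L\Delta>\epsilon^2$. Hence
$$T>C/(2P).\tag7$$

*The terms $X$ and $X\sqrt C/P$.* Replace $8N\phi_j$ by $1$ in (3d). The smoothness constant becom{}es $\widetilde{\mathcal O}(\sqrt M)$. Lemma 4 still holds, since the effective $\pi_{\rm exit}$ is now $G_{\rm root}v$.

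In the simulation, change stage at the start of a round exactly when $I$ meets at least $M/2$ groups. Until then, the root has no retained atoms. Its gate, and hence (3d), vanishes near every query with high probability. The rest of the coupling is unchanged, with at most $TCK$ queries.

Each stage now lasts at least $\max\{1,M/(2P)\}$ rounds. Take $J=1+\lfloor T\min\{1,2P/M\}\rfloor$ and rescale as above. This gives
$$\sqrt M\,\big(1+T\min\{1,2P/M\}\big)\ge\widetilde\Omega(X).$$
Apply this with $M=2$ and with $M\in(C/2,C]$. Together with (7), it yields
$$T\ge\widetilde\Omega\Big(\frac CP+\Big(1+\frac{\sqrt C}P\Big)X\Big).\tag8$$

*The rest term.* With rest period $b$, any $b$ consecutive rounds form a pass. Theorem 1 gives $\lceil T/b\rceil\ge\widetilde\Omega(X/C^\gamma)$. Since $b\le C/P<2T$, we obtain $T\ge\widetilde\Omega(bX/C^\gamma)$. With (8), this proves part (a).

Under reshuffling, each epoch is a pass of $C/P$ rounds. The same argument gives $T\ge\widetilde\Omega(C^{1-\gamma}X/P)$. With (8), this proves part (b). ∎
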